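# Exact Minimaxity and Bayes Optimal Testing Are Equivalent for Hierarchical Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinkage prior for sparse normal means is commonly judged by two benchmarks. Its posterior mean should attain the minimax risk with the exact constant, and the multiple test it induces should be asymptotically Bayes optimal under sparsity (ABOS). We prove that these are the same property. The result covers every hierarchical prior whose conditional laws are symmetric, unimodal and uniformly heavy tailed, provided pure noise does not strongly refute it. The hyperprior is otherwise arbitrary, and the hyperparameter may be infinite-dimensional. Both properties hold if and only if one prior mass condition holds. They are also equivalent to the prior matching the marginal likelihood of the two-groups model to first order. In particular, a prior that tests optimally is exactly minimax over every sparse $\ell_r$ ball of the corresponding size, $0<r<2$, and over nearly black vectors if its tail exponent is fixed. For suboptimal priors, we show that the limiting estimation and testing constants determine each other. The proofs rest on an inequality that bounds the null risk and the type I error of a heavy tailed prior by a Kullback–Leibler divergence, without logarithmic loss.

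**Keywords:** asymptotic minimaxity, ABOS, sparsity, hierarchical Bayes, one-group shrinkage priors, prior mass condition.

## 1 Introduction

Let

$$X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the errors are independent standard normal variables and most of the means are zero or close to zero. The reference Bayesian description of such data is the two-groups model

$$\theta_i\overset{iid}{\sim}(1-p)\delta_0+pN(0,\psi^2).\tag{2}$$

It is often replaced by a continuous one-group prior,

$$\theta_i\mid\lambda_i,\tau\sim N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\sim\pi_1(u)=u^{-a-1}\Lambda(u),\tag{3}$$

where $\Lambda$ is bounded and has a positive limit at infinity. The horseshoe of Carvalho et al. (2010) has $a=1/2$.

Ghosh and Chakrabarti (2017) proved two sharp results for (3) with $a=1/2$ and $\tau$ tuned to the sparsity. First, the posterior mean is exactly asymptotically minimax over nearly black vectors. Second, the test that rejects when the posterior mean retains more than half of $X_i$ attains the risk of the Bayes Oracle for (2). This sharpened a result of Datta and Ghosh (2013). One inequality served in both proofs, and the authors took this as a sign of a connection between the two problems. They left open the fully Bayesian case, in which $\tau$ has a hyperprior.

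We ask whether the connection is a theorem. There is no evident reason why it should be. Minimaxity concerns the worst configuration of means under an unbounded loss. ABOS concerns an average over Gaussian signals, and it retains only one bit of each estimate.

We show that the two properties are nevertheless equivalent for a class of hierarchical priors much larger than (3). The class contains one-group priors, two-groups priors with polynomial slabs, priors that learn their tail exponent, and arbitrary mixtures of these. Theorem 1 also identifies the feature of the prior that both properties detect. With $q$ signals and $L=\log(n/q)$, the hyperprior must give probability $e^{-o(qL)}$ to conditional laws that satisfy two requirements:

- they fit $n$ pure noise observations with Kullback–Leibler loss $o(qL)$;
- their density at the point $1$ is at least $(q/n)^{1+o(1)}$.

How the rest of the hyperprior is distributed over the class is irrelevant.

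Theorem 2 extends the equivalence to priors that are not optimal. A single number $\gamma$ then gives both the exact estimation constant and the exact testing constant. The fully Bayesian version of (3) is a special case.

Section 2 describes the priors. Section 3 states the equivalence and compares it with earlier work. Section 4 treats the exact constants, Section 5 contains a discussion, and Section 6 contains the proofs.

## 2 A General Class of Hierarchical Tail Robust Priors

Throughout, $q=q_n\to\infty$, $q/n\to0$ and $L=\log(n/q)$. We consider priors of the form

$$G\sim\Pi_n,\qquad \theta_1,\dots,\theta_n\mid G\overset{iid}{\sim}G.\tag{4}$$

For $D\ge2$, let $\mathcal G_D$ be the set of distributions that consist of a possible atom at zero and an even density $g$, non-increasing and right-continuous on $(0,\infty)$, with

$$g(x)\le D\,g(2x)\qquad\text{for all }x\ge1.\tag{5}$$

This set is convex. It allows a pole or an atom at the origin but requires neither.

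**Assumption 1.** There is a $D$ such that every $\Pi_n$ is concentrated on $\mathcal G_D$.

The conditional law $G_\tau$ in (3) has density

$$g_\tau(x)=\tau^{2a}|x|^{-2a-1}\int_0^\infty u^{-a-3/2}\phi(u^{-1/2})\,\Lambda(x^2u/\tau^2)\,du,\tag{6}$$

where $\phi$ is the standard normal density. Thus (5) holds uniformly over bounded $\tau$. If $\Lambda$ is non-decreasing, it holds for all $\tau>0$ with $D=2^{2a+1}$. This covers the three parameter beta, generalized double Pareto, inverse-gamma and half-$t$ families. Adding an atom at zero preserves (5).

Let $m_G=G*\phi$. We attach two numbers to $G$:

$$K(G)=\int\phi\log\frac{\phi}{m_G},\qquad b(G)=\log\frac1{g(1)}\in(0,\infty].$$

The first is the loss per observation when $G$ is fitted to pure noise. The second is a threshold: for small $K(G)$, the Bayes rule for $G$ resembles hard thresholding at $\sqrt{2b(G)}$. For $0<y\le\infty$, define

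$$J_n(y)=\inf\Big\{t>0:\ \Pi_n\big(nK(G)\le tqL,\ b(G)\le yL\big)\ge e^{-tqL}\Big\},\tag{7}$$

with $\inf\emptyset=\infty$. This is the cost, in units of $qL$, of using a threshold of at most $\sqrt{2yL}$. It is non-increasing in $y$. Lemma 2 will show that $J_n(y)\to\infty$ for every $y<1$.

**Assumption 2.** $J_n(\infty)\to0$.

This assumption does not involve signals. It asks only that laws close to $\delta_0$ receive some prior mass. For (3), it holds for every fixed hyperprior whose mass near zero is bounded below by a power.

A further condition is needed only when the signals may be arbitrarily large.

**Assumption 3.** There is a fixed $\alpha>1$ such that, for $\Pi_n$-almost every $G$,

$$D^{-1}g(1)\le x^\alpha g(x)\le De^{DK(G)}g(1)\qquad\text{for all }x\ge1.$$

By (6), this holds for (3) with bounded $\tau$, after enlarging $D$. It holds for all $\tau$ if $\Lambda$ is non-decreasing and $E\lambda_1^{-\varepsilon}<\infty$ for some $\varepsilon\in(0,1)$, as in the families named above. Indeed, for $\tau>1$ we have $x^{2a+1}g_\tau(x)/g_\tau(1)\lesssim\tau^{2a+1}$ and $e^{-K(G_\tau)}\lesssim m_{G_\tau}(0)\lesssim\tau^{-\varepsilon}$.

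We write $Z$ for a standard normal variable and $\Phi$ for its distribution function. The constant $M$, and constants implied by $\lesssim$, may depend on the fixed prior family, on $D$ and $\alpha$, and on the parameters $r,\gamma,C$ introduced below. Further dependence is shown by a subscript.

## 3 Asymptotic Minimaxity and Asymptotic Bayes Optimality Under Sparsity

Let $\hat{\boldsymbol\theta}=E(\boldsymbol\theta\mid\mathbf X)$ under (4). For $k=cq$ with $c>0$ fixed, put

$$\Theta_r[k]=\Big\{\boldsymbol\theta:\sum_i|\theta_i|^r\le k(2L)^{r/2}\Big\},\qquad 0<r<2.$$

Let $\Theta_0[k]$ be the set of vectors with at most $k$ non-zero entries. With this normalization, the minimax risk over $\Theta_r[k]$ is $(2+o(1))kL$ for every $r\in[0,2)$ (Donoho et al. 1992; Donoho and Johnstone 1994). We therefore define

$$\mathcal E_n(r,k)=\frac1{2kL}\sup_{\boldsymbol\theta\in\Theta_r[k]}E_{\boldsymbol\theta}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2 .$$

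For testing the hypotheses $H_{0i}:\theta_i=0$, we use the induced rule

$$\text{reject }H_{0i}\text{ if }\hat w_i:=\hat\theta_i/X_i>1/2.\tag{8}$$

For normal scale mixtures, $\hat w_i$ is the usual posterior shrinkage weight. Let $R_\Pi$ be the expected number of errors made by (8) when the means follow (2), with

$$p=k/n,\qquad 2L/\psi^2\to C\in(0,\infty).\tag{9}$$

This is the asymptotic scheme of Bogdan et al. (2011). They showed that the smallest possible expected number of errors is

$$R_{BO}=np\,\big(2\Phi(\sqrt C)-1\big)(1+o(1)).$$

The rule is ABOS if $R_\Pi/R_{BO}\to1$. Finally, let $BF_n$ be the marginal density of $\mathbf X$ under (2) divided by its marginal density under (4).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $r\in(0,2)$. The following are equivalent.*

*(i) The posterior mean is exactly asymptotically minimax: $\mathcal E_n(r,q)\to1$.*

*(ii) The rule (8) is ABOS under (9) with $p=q/n$, for every $C$.*

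*(iii) Under (2) and (9) with $p=q/n$, $\log BF_n=o_P(qL)$ for every $C$.*

*(iv) $J_n(y)\to0$ for every $y>1$.*

*If Assumption 3 also holds, the same is true for $r=0$.*

Statements (ii)–(iv) do not involve $r$. Hence exact minimaxity over one ball implies exact minimaxity over all of them, and so does optimal testing. Condition (iv) implies Assumption 2, so that assumption is needed only for necessity.

Since (iv) is a lower bound on prior mass, it has the following immediate consequence.

**Corollary 1.** *Let $\Pi_n$ and $\Pi_n'$ satisfy Assumption 1, and let $\Pi_n$ satisfy (iv). If $\log(1/w_n)=o(qL)$, then $w_n\Pi_n+(1-w_n)\Pi_n'$ satisfies (i)–(iii) for every $r\in(0,2)$.*

Within this class, an optimal prior therefore cannot be spoiled by adding other components, however dense they are. No truncation or complexity penalty is needed.

**Remark 1.** Neither Assumption 1 nor Assumption 2 can be dropped.

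For Assumption 1, take $q=\sqrt n$ and the single law $G=(1-q/n)\delta_0+(q/n)N(0,L)$. Assumption 2 holds because $K(G)\le2q/n$. The rule (8) rejects when $X_i^2>2L+\log L+O(1)$, so it is ABOS. A single mean of size $q^{1/r}\sqrt{2L}$, however, has squared bias at least of order $q^{2/r}/L\gg qL$.

For Assumption 2, take (3) with $a>2$ and the fixed value $\tau^{2a}=q/n$. Lemma 1(b) and (c) show that (8) is ABOS. The posterior mean is at least of order $\tau^2$ on $[1,2]$, so its risk at zero is at least of order $n\tau^4\gg qL$.

### 3.1 A Comparison with Earlier Work

The best known link between sparse testing and estimation is due to Abramovich et al. (2006). They showed that thresholding by the Benjamini–Hochberg rule, at a suitable level, is exactly minimax over sparse $\ell_r$ balls. Bogdan et al. (2011) gave conditions under which the same rule is ABOS. As in Ghosh and Chakrabarti (2017), each property was verified separately for a given procedure. We know of no earlier equivalence between them for a general class of priors.

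For one-group priors with fixed hyperparameters, van der Pas et al. (2016) gave general sufficient conditions for the minimax rate. Results with a hyperprior have used more structure:

- van der Pas et al. (2017) obtained the rate $q\log n$ for the horseshoe with $\tau\in[1/n,1]$.
- Song (2020) approached the sharp contraction constant using very heavy tails, with both lower and upper bounds on the mass of the hyperprior.
- Paul and Chakrabarti (2022) obtained near-minimax contraction and bounds on the testing risk, including ABOS in some regimes, for hyperpriors with restricted support.

Theorem 1 gives a necessary and sufficient condition for the exact constant, and it requires no parametric form for $G$. It concerns the posterior mean, whereas the contraction results above concern the whole posterior. Paul et al. (2025) and Banerjee et al. (2026) study a sharp minimax testing boundary for particular one-group priors. That criterion depends on second-order terms in the threshold and is not addressed here.

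Condition (iv) is in the tradition of the prior mass conditions of Ghosal et al. (2000). Such conditions are usually paired with entropy bounds, or used with a tempered likelihood (Bhattacharya et al. 2019). Here the condition suffices by itself for the ordinary posterior mean, and it is also necessary.

The reason is the pair of inequalities (12) below. For arbitrary mixing laws, Jiang and Zhang (2009) bound the regret of a Bayes rule by a Hellinger distance times logarithmic factors. Such factors would destroy the constant in our problem, and (5) removes them at the null.

We also use two known devices. One is bounded shrinkage (Johnstone and Silverman 2004; Ghosh and Chakrabarti 2017, Lemma 3). The other is the leave-one-out representation of hierarchical Bayes rules from compound decision theory (Datta 1991).

## 4 Exact Risk Constants

Ghosh and Chakrabarti (2017, Theorem 6) computed the limit of $R_\Pi/R_{BO}$ when $\tau$ is a fixed power of $p$. The next theorem shows that the form of their answer is general, and that it is tied to the estimation constant.

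**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix $\gamma\in[1,\infty)$ and a sequence $\psi$ with $2L/\psi^2\to C\in(0,\infty)$. Fix $r\in(0,2)$, or $r=0$ if Assumption 3 holds. The following are equivalent.*

*(i) For every $c>0$, $\mathcal E_n(r,cq)\to\gamma^{1-r/2}$.*

*(ii) For every $c>0$, with $p=cq/n$,*

$$\frac{R_\Pi}{R_{BO}}\to\frac{2\Phi(\sqrt{\gamma C})-1}{2\Phi(\sqrt C)-1}.$$

*(iii) $J_n(y)\to0$ for $y>\gamma$, and $J_n(y)\to\infty$ for $y<\gamma$.*

*The equivalence also holds for $\gamma=\infty$ if (ii) is read as $\liminf R_\Pi/(np)\ge1$ for every $c>0$.*

The last case says that the posterior mean misses the minimax rate exactly when the test is asymptotically no better than never rejecting.

For a given prior, $\gamma$ is found by a one-dimensional calculation. We illustrate this for (3), and for a prior that learns its tail exponent in the spirit of Lee et al. (2020).

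**Corollary 2.** *Consider (3) with $\Lambda$ non-decreasing. Give $\tau$ a fixed hyperprior with $P(x\le\tau\le2x)\ge x^{d}$ for some $d$ and all small $x$. Then, for every sequence $q$, the statements of Theorem 2 hold with $\gamma=\max(1,a/2)$.*

*Suppose instead that $\Lambda(u)\propto(1+1/u)^{-(a+a')}$ with $a'>0$ fixed, and that $a$ is random and independent of $\tau$. If the law of $a$ has compact support in $(0,\infty)$ with smallest point $a_0$, then the statements hold for $r\in(0,2)$ with $\gamma=\max(1,a_0/2)$.*

## 5 Discussion

The connection noticed by Ghosh and Chakrabarti (2017) has a simple source. A heavy tailed law cannot lower its threshold without predicting many large observations. If those observations do not appear, its marginal likelihood suffers. By (12), each expected false rejection costs at least of order $L$ in log-likelihood, and each unit of squared error on the null coordinates costs at least a constant. The marginal likelihood therefore controls both kinds of error, each on the scale needed for the exact constant.

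Our results assume a known error variance and $q\to\infty$. We have not determined the largest class of priors for which the equivalence holds. It is also open whether an analogous equivalence holds for second-order risks.

## 6 Proofs

Put $A=\log_2D$, $\bar g(x)=g(\max\{|x|,1\})$ and $v=v(G)=\int\min(\theta^2,1)\,G(d\theta)$. We often write $K$ and $b$ for $K(G)$ and $b(G)$.

Let $T_G(x)$ be the posterior mean under $G$, and let $w_G(x)=T_G(x)/x$. By Tweedie's formula, $T_G=(\log(m_G/\phi))'$. This function is odd and non-decreasing. Since $m_G$ is symmetric and unimodal, $0\le w_G\le1$. Throughout, $\delta\in(0,1/4)$.

Lemmas 1 and 2 concern a single $G$. Lemmas 3 and 4 control the posterior of $G$. Lemmas 5 and 6 give the upper and lower risk bounds.

**Lemma 1.** *Let $G\in\mathcal G_D$.*

*(a) We have $m_G\ge(1-v)\phi$ and*

$$(1+|x|)^{-A}e^{-b}\lesssim\bar g(x)\lesssim m_G(x)\lesssim e^{|x|-x^2/2}+\bar g(x).$$

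*(b) If $x^2\ge2(1+\delta)b+M_\delta$, then $|x-T_G(x)|\lesssim1$. Consequently, for all $x$,*

$$(x-T_G(x))^2\le2(1+\delta)\min(x^2/2,b)+M_\delta .$$

*(c) If $v\le1/2$, then $w_G(x)\lesssim ve^{|x|}+\bar g(x)/\phi(x)$.*

*Proof.* Iterating (5) gives, for all real $x,y$,

$$\bar g(y)\le D(1+|x-y|)^A\bar g(x),\quad\text{and hence}\quad\int_{|\theta|>1}(1+|x-\theta|)^2\phi(x-\theta)g(\theta)\,d\theta\lesssim\bar g(x).\tag{10}$$

Assume $x>0$. The first claim of (a) follows from $m_G(x)/\phi(x)=\int e^{-\theta^2/2}\cosh(\theta x)\,G(d\theta)$. The lower bound on $\bar g$ is (10) with $y=0$. Integrating over $\theta\in[x+1,x+2]$ gives $m_G(x)\gtrsim\bar g(x)$. Splitting the integral at $|\theta|=1$ gives the upper bound.

The same split gives

$$|x-T_G(x)|\lesssim1+(1+x)^{A+1}e^{b+x-x^2/2}.$$

This proves the first claim of (b). The second follows because $|x-T_G(x)|\le x$.

For (c), use

$$T_G(x)\,\frac{m_G(x)}{\phi(x)}=\int\theta\sinh(\theta x)e^{-\theta^2/2}\,G(d\theta).$$

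The range $|\theta|\le1$ contributes at most $xve^x$. On the remaining range, use

$$\theta\sinh(\theta x)\le\min(|\theta|,x\theta^2)\cosh(\theta x).$$

By symmetry, $\cosh(\theta x)e^{-\theta^2/2}$ may then be replaced by $\phi(x-\theta)/\phi(x)$ in the integral. Since $\min(|\theta|,x\theta^2)\le x(1+|x-\theta|)^2$, (10) bounds this contribution by a multiple of $x\bar g(x)/\phi(x)$. Finally, $m_G/\phi\ge1/2$. ∎

**Lemma 2.** *Every $G\in\mathcal G_D$ satisfies $v\lesssim\sqrt K$. There is an $\eta_*>0$ with the following property. If $K\le\eta\le\eta_*$ and $s>1$ solves $s\phi(s)=\eta$, then $v\le1/2$, $g(1)\lesssim s^A\eta$, and*

$$T_G(x)\le e_\eta(x):=x\min\Big\{1,\ M\big(\sqrt\eta\,e^x+e^{(x^2-s^2)/3}\big)\Big\},\qquad x\ge0.\tag{11}$$

*Moreover, every $G\in\mathcal G_D$ satisfies*

$$E\,T_G(Z)^2\lesssim K,\qquad P\big(w_G(Z)>1/2\big)\lesssim\frac{K}{\log(e+1/K)}.\tag{12}$$

*Proof.* We have $P(|Z|\le1)-P(|\theta+Z|\le1)\gtrsim\min(\theta^2,1)$. Pinsker's inequality therefore gives $v\lesssim\sqrt K$.

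The divergence $K$ dominates the squared Hellinger distance, and $P(|Z|>s)\le2\eta$. Hence $\int_{|x|>s}m_G\lesssim\eta$. By Lemma 1(a) and (5), $m_G\gtrsim g(s)$ on all of $[s,2s]$. It follows that $sg(s)\lesssim\eta$, that is,

$$g(s)\lesssim\phi(s).$$

By (10), $g(1)\lesssim s^A\eta$, and for $0\le x\le s$,

$$\bar g(x)/\phi(x)\lesssim(1+s-x)^Ae^{(x^2-s^2)/2}\lesssim e^{(x^2-s^2)/3}.$$

Lemma 1(c) now gives (11) for $x\le s$. For $x>s$ it is trivial if $M\ge1$.

The bounds (12) are trivial when $K=0$ or $K>\eta_*$. Otherwise take $\eta=K$. Then

$$\int_0^\infty e_\eta^2\phi\lesssim\eta+\phi(s)\int_0^sx^2e^{(x^2-s^2)/6}dx+\int_s^\infty x^2\phi(x)\,dx\lesssim\eta .$$

If $\eta_*$ is small, then $M\sqrt\eta\,e^s\le1/4$. So $w_G(x)>1/2$ forces $x^2\ge s^2-O(1)$. This event has probability $\lesssim\phi(s)/s=\eta/s^2$, and $s^2\asymp\log(1/\eta)$. ∎

Take $\eta=tqL/n$ with $t$ fixed. Lemma 2 shows that $nK\le tqL$ forces $b\ge(1-o(1))L$. Therefore

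$$J_n(y)\to\infty\qquad\text{for every }y<1.\tag{13}$$

We need two facts about small means. If $|\theta|\le B$, the density of $|\theta+Z|$ is $2\phi(x)e^{-\theta^2/2}\cosh(\theta x)$. It differs from $2\phi(x)$ by at most $M_B\theta^2e^{-x^2/3}$, and the same bound holds for the two tail functions. By Cauchy–Schwarz, (12) and $T_G(x)\le x$,

$$\int_0^\infty(1+x)T_G(x)e^{-x^2/3}dx\lesssim\sqrt K,\qquad E\,T_G(\theta+Z)^2\le MK+M_B\theta^2\sqrt K.\tag{14}$$

**Lemma 3.** *Let $W$ be a set of at least $n/2$ indices with $\max_W|\theta_i|\le B$ and $\sum_W\theta_i^2\le BqL$. There is a random variable $U\ge0$ with*

$$(EU^2)^{1/2}\le M_B\big(\sqrt{qL}+(qL)^2/n\big)=o(qL)$$

*such that, simultaneously for all $G\in\mathcal G_D$,*

$$\frac{nK(G)}4-U\le\sum_{i\in W}\log\frac{\phi(X_i)}{m_G(X_i)}\le2nK(G)+U.$$

*Proof.* Let $\nu(x)=\#\{i\in W:|X_i|>x\}$ and $V(x)=E\nu(x)$. Tweedie's formula gives

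$$\sum_{i\in W}\log\frac{m_G(X_i)}{\phi(X_i)}+|W|K=\int_0^\infty T_G(x)\big\{\nu(x)-|W|P(|Z|>x)\big\}dx.\tag{15}$$

Replace $\nu$ by $V$ on the right. By (14), the resulting integral is at most

$$M_BqL\sqrt K\le nK/8+M_B(qL)^2/n$$

in absolute value.

It remains to bound $\int T_G|\nu-V|$. Put $e_\eta(x)=x$ for $\eta>\eta_*$. Whenever $K\le\eta$, this integral is at most $Y_\eta=\int_0^\infty e_\eta|\nu-V|$, which does not depend on $G$.

Write $\|\cdot\|_j$ for the $j$th moment norm. Rosenthal's inequality gives

$$\|\nu(x)-V(x)\|_6\lesssim V(x)^{1/2}+V(x)^{1/6},\qquad\text{where }V(x)\lesssim n\phi(x)+M_BqLe^{-x^2/3}.$$

For $\eta\le\eta_*$, direct integration of (11) gives

$$\int_0^\infty e_\eta\phi^{1/2}\lesssim\eta^{1/2},\qquad\int_0^se_\eta\lesssim1,\qquad\int_s^\infty e_\eta\phi^{1/6}\lesssim\eta^{1/6}.$$

Use $(n\phi)^{1/6}\le1+(n\phi)^{1/2}$ on $[0,s]$, and use $e_\eta(x)\le x$ in the terms containing $qL$. Minkowski's inequality then yields $\|Y_\eta\|_6\le M_B\sqrt{n\eta}$ whenever $n\eta\ge qL$. For $\eta>\eta_*$ the same bound is immediate.

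Let $\eta_j=2^jqL/n$ and

$$U_0=Y_{\eta_0}+\sum_{j\ge1}(Y_{\eta_j}-n\eta_j/16)_+ .$$

Since $\|(Y-u)_+\|_2\le\|Y\|_6^3/u^2$, we have $\|U_0\|_2\le M_B\sqrt{qL}$. Choosing the smallest $j\ge0$ with $K\le\eta_j$ gives $\int T_G|\nu-V|\le nK/8+U_0$.

So (15) is at most $nK/4+U$ in absolute value, with $U=U_0+M_B(qL)^2/n$. The claim follows from $n/2\le|W|\le n$. ∎

Now let $S$ be a set of at most $n/(8D)$ indices whose complement $W$ satisfies the conditions of Lemma 3. Define

$$F(y)=\sum_{i\in S}\min(X_i^2/2,\ yL),\qquad0<y\le\infty .$$

The function $F$ is non-decreasing, and $F(y)/y$ is non-increasing. Let $\Pi_X$ be the posterior of $G$.

**Lemma 4.** *Let $1\le y\le\infty$, $t>J_n(y)$ and $tqL/n\le\eta_*$. Then*

$$\frac{d\Pi_X}{d\Pi_n}(G)\le\exp\Big\{-\frac{nK}8-(1-\delta)F(b/L)+F(y)+3tqL+\Xi\Big\},\tag{16}$$

*where*

$$\Xi=2U+M_\delta|S|+\sum_{i\in S}\omega(X_i),\qquad\omega(x)=A\log(1+|x|)\,1\{x^2>2L\}.$$

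*The terms $\omega(X_i)$ may be omitted if $y=\infty$ or if Assumption 3 holds. The same bound, with the corresponding $U$, holds when one observation in $W$ is deleted.*

*Proof.* Put $h\equiv1$, or $h(x)=\max(|x|,1)^{-\alpha}$ when Assumption 3 is used. The posterior density is proportional to $e^{-H(G)}$, where

$$H(G)=\sum_{i\in W}\log\frac{\phi(X_i)}{m_G(X_i)}+\sum_{i\in S}\log\frac{h(X_i)}{m_G(X_i)} .$$

For either choice of $h$, Lemma 1(a) gives

$$\log\frac{h(x)}{m_G(x)}\ge(1-\delta)\min(x^2/2,b)-M_\delta-DK .$$

Together with Lemma 3 and $D|S|\le n/8$, this yields

$$H(G)\ge nK/8+(1-\delta)F(b/L)-U-M_\delta|S|.\tag{17}$$

Now let $G$ belong to the set in (7). If $x^2/2\le yL$, use $m_G\ge\phi/2$ and $h\le1$. Otherwise use $m_G\gtrsim\bar g$. In both cases

$$\log\frac{h(x)}{m_G(x)}\le\min(x^2/2,yL)+\omega(x)+M,$$

and $\omega$ is not needed if $y=\infty$ or under Assumption 3. The set has prior probability at least $e^{-tqL}$. Hence Lemma 3 gives

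$$-\log\int e^{-H}d\Pi_n\le F(y)+3tqL+U+M|S|+\sum_{i\in S}\omega(X_i).\tag{18}$$

Combining (17) and (18) proves the lemma. ∎

We will also use the following consequence of (7). If $0<t<J_n(z)$, then splitting at $nK=tqL$ gives

$$\int_{b\le zL}e^{-nK/16}\,d\Pi_n\le2e^{-tqL/16}.\tag{19}$$

**Lemma 5.** *Fix $\gamma\in[1,\infty)$ and $c>0$, and put $k=cq$. Suppose $\limsup J_n(\gamma+\delta)<\delta c$ and $J_n(\gamma-\delta)\to\infty$. Then*

$$\limsup\mathcal E_n(r,k)\le\gamma^{1-r/2}+M\sqrt\delta,\qquad\limsup\frac{R_\Pi}{k}\le2\Phi(\sqrt{\gamma C})-1+M\sqrt\delta .$$

*Here $r\in(0,2)$, or $r=0$ under Assumption 3. The constant $M$ does not depend on $\delta$ or $c$.*

*Proof.* Let

$$Q(G)=nK/16+(1-\delta)\big(F(b/L)-F(\gamma)\big)_+ .$$

By Jensen's inequality, $\int Q\,d\Pi_X\le\log\int e^Qd\Pi_X$. We bound the last integral by (16), with $y=\gamma+\delta$ and $t=\delta c$. Note that $F(\gamma+\delta)\le(1+\delta)F(\gamma)$.

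If $b>(\gamma-\delta)L$, then $\min\{F(b/L),F(\gamma)\}\ge(1-\delta)F(\gamma)$. The total exponent is then at most $3\delta F(\gamma)+3\delta kL+\Xi$.

If $b\le(\gamma-\delta)L$, the exponent is at most $-nK/16+2F(\gamma)+3\delta kL+\Xi$. On this set (19) applies with some $t=t_n\to\infty$. Therefore

$$\int Q\,d\Pi_X\le\Delta:=3\delta F(\gamma)+3\delta kL+\Xi+\big(2F(\gamma)-t_nqL/16\big)_++2.\tag{20}$$

For $i\in W$, let $G_i$ be the posterior mean of $G$ given all observations except $X_i$. Bayes' formula gives $\hat\theta_i=T_{G_i}(X_i)$. For fixed $\boldsymbol\theta$, $G_i$ is independent of $X_i$. Both $\mathcal G_D$ and $K$ are convex, so

$$G_i\in\mathcal G_D,\qquad nK(G_i)\le16\Delta_i.\tag{21}$$

Here $\Delta_i$ is the quantity in (20) for the reduced sample. It differs from $\Delta$ only through $U$.

*Estimation.* For $\boldsymbol\theta\in\Theta_r[k]$,

$$\sum_i\min(\theta_i^2,2\gamma L)\le2\gamma^{1-r/2}kL.\tag{22}$$

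Take $M_\delta\ge1$ large enough for Lemmas 1 and 4. Choose a constant $B\ge2\gamma c$ with $B^2\ge M_\delta/\delta$, and let $S=\{i:|\theta_i|>B\}$. For large $n$, (22) shows that Lemma 3 applies to $W=S^c$ and that $M_\delta|S|\lesssim\delta kL$.

If $r>0$, then $\omega(x)\lesssim L^{-r/4}|x|^r$, and $E|X_i|^r\lesssim|\theta_i|^r$ on $S$. Hence $E\sum_S\omega(X_i)\lesssim kL^{r/4}=o(qL)$. If $r=0$, these terms are absent. The triangle inequality gives

$$\sqrt{2F(\gamma)}\le\Big(\sum_S\min(\theta_i^2,2\gamma L)\Big)^{1/2}+\Big(\sum_S\epsilon_i^2\Big)^{1/2}.\tag{23}$$

In particular $\|F(\gamma)\|_2\lesssim kL$. So $E\Delta$ and every $E\Delta_i$ are at most $M\delta kL$ for large $n$, uniformly in $\boldsymbol\theta$.

On $W$, we have $\theta\,ET_G(\theta+Z)\ge0$, because $T_G$ is odd and non-decreasing. Thus (14) and (21) give

$$\sum_WE(\hat\theta_i-\theta_i)^2\le(1+o(1))\sum_W\theta_i^2+M\delta kL .$$

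On $S$, Jensen's inequality, Lemma 1(b) and (20) give

$$\sum_S(X_i-\hat\theta_i)^2\le2(1+\delta)\big(F(\gamma)+2\Delta\big)+M_\delta|S|.$$

Using (23), Minkowski's inequality and $|S|\lesssim\delta kL$, we obtain

$$\sum_SE(\hat\theta_i-\theta_i)^2\le\sum_S\min(\theta_i^2,2\gamma L)+M\sqrt\delta\,kL .$$

Adding the two bounds and applying (22) proves the first claim.

*Type I errors.* Under (2), condition on $\boldsymbol\theta$ and let $S$ be its support. The event $|S|>n/(8D)$ has probability exponentially small in $n$. It contributes $o(1)$ to $R_\Pi$, and we exclude it.

We have $F(\gamma)\le\gamma L|S|$, $E|S|^4\lesssim k^4$ and $\|\sum_S\omega(X_i)\|_2\lesssim k\log L$. Hence $\Delta$ and each $\Delta_i1\{i\notin S\}$ have second moment norm at most $M\delta kL$ for large $n$.

For every $x>0$,

$$\frac{x}{\log(e+1/x)}\le\frac{2x}L+e^{L/2}x^2 .$$

By (12) and (21), the expected number of false rejections is therefore at most a constant times

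$$\delta k+e^{L/2}(kL)^2/n=\delta k+o(k).$$

*Type II errors.* With probability tending to one, at least $k/M$ signals satisfy $X_i^2>2(\gamma+1)L$. On that event,

$$F(b/L)-F(\gamma)\gtrsim\sqrt\delta\,kL\qquad\text{whenever }b>(\gamma+\sqrt\delta)L .$$

By (20) and Markov's inequality, $\Pi_X(b>(\gamma+\sqrt\delta)L)\le1/4$ outside an event of probability $M\sqrt\delta+o(1)$.

When this holds, Lemma 1(b) gives $\hat w_i\ge3/4-o(1)$ for every $i$ with

$$X_i^2\ge2(1+\delta)(\gamma+\sqrt\delta)L+M_\delta .$$

For a signal, $P(X_i^2\le2yL)\to2\Phi(\sqrt{yC})-1$. Also $|S|/k\to1$ in mean. The expected number of missed signals is thus at most $k\{2\Phi(\sqrt{\gamma C})-1+M\sqrt\delta+o(1)\}$. ∎

**Lemma 6.** *Suppose Assumption 2 holds and $\liminf J_n(z)>t>0$ for some finite $z$. Let $\boldsymbol\theta$ be fixed or random, with support $S$. Suppose $|S|=O_P(q)$, $F(\infty)=O_P(qL)$, and, for some $\delta$,*

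$$P\big(F(\infty)-(1-\delta)F(1-\delta)\le tqL/20\big)\to1.\tag{24}$$

*Then $\Pi_X(b\le zL)\to0$ in probability. Moreover, for every $z'<z$,*

$$\max\{\hat w_i:X_i^2\le2z'L\}\to0\quad\text{in probability.}$$

*Proof.* By Assumption 2, Lemma 4 with $y=\infty$ bounds the posterior density by

$$\exp\{-nK/8-(1-\delta)F(b/L)+F(\infty)+o_P(qL)\}.$$

Three sets therefore have vanishing posterior probability:

- $\{K>e^{-L/2}\}$, because $ne^{-L/2}\gg qL$;
- $\{b\le(1-\delta)L\}$, by (13) and (19);
- $\{(1-\delta)L<b\le zL\}$, by (19) and (24).

For every remaining $G$, Lemmas 1(c) and 2 give

$$w_G(x)\lesssim e^{|x|-L/4}+e^{x^2/2-zL}.$$

This tends to zero uniformly over $x^2\le2z'L$. The conclusion follows because $\hat w_i=\int w_G(X_i)\,d\Pi_X$ and $w_G\le1$. ∎

We use Lemma 6 in two settings, both with $k=cq$.

Under (2) and (9), the law of large numbers gives

$$F(y)/(qL)\to c\,E\min(Z^2/C,\,y)\quad\text{in probability, for }0<y\le\infty.\tag{25}$$

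So (24) holds if $c/C<t/20$. Counting the missed signals and letting $z'\uparrow z$ then gives

$$\liminf R_\Pi/k\ge2\Phi(\sqrt{zC})-1.\tag{26}$$

For $0<y<z$, let $\boldsymbol\theta^y$ have $\lfloor ky^{-r/2}\rfloor$ entries equal to $\sqrt{2yL}$ and all other entries zero. It lies in $\Theta_r[k]$, and $F(\infty)=(cy^{1-r/2}+o_P(1))qL$. Suppose (24) holds at $\boldsymbol\theta^y$. Then all but $o_P(k)$ of its signals are estimated by $o_P(\sqrt L)$, uniformly, so

$$\liminf\mathcal E_n(r,k)\ge y^{1-r/2}.\tag{27}$$

In particular, (27) holds whenever $cy^{1-r/2}<t/20$.

**Proof of Theorem 1.** Assume (iv). By (13), Lemma 5 applies with $\gamma=c=1$ and every $\delta$. Letting $\delta\downarrow0$ gives the upper bounds in (i) and (ii). The matching lower bounds hold for every procedure.

Now suppose (iv) fails. Along a subsequence, $\liminf J_n(z)>t$ for some $z>1$ and $t>0$. For $C>20/t$, (26) shows that (ii) fails.

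To see that (i) fails, take $y=1+\delta<z$ with $3\delta<t/20$. At $\boldsymbol\theta^y$,

$$F(\infty)-(1-\delta)F(1-\delta)=\{1+\delta-(1-\delta)^2+o_P(1)\}\,|S|L\le(3\delta+o_P(1))qL .$$

So (24) holds, and (27) gives $\liminf\mathcal E_n(r,q)\ge(1+\delta)^{1-r/2}>1$ along the subsequence. Hence (i), (ii) and (iv) are equivalent.

It remains to treat (iii). Work under (2), with $S$ the support of $\boldsymbol\theta$ and $h\equiv1$. Let $m_0$ be the marginal density of one observation.

On the null coordinates, $m_0/\phi\ge1-p$, and the product of these ratios has mean one. Hence $\sum_W\log(\phi/m_0)(X_i)=O_P(q)$. Also,

$$-\log m_0(x)=\min\Big\{\frac{x^2}2,\ L+\frac{x^2}{2(1+\psi^2)}\Big\}+O(\log L)$$

uniformly in $x$. Summing over $S$ gives

$$\log BF_n=-\log\int e^{-H}d\Pi_n-F(1)+o_P(qL).\tag{28}$$

Under (iv), apply (18) with $y\downarrow1$ and $t\downarrow0$. This shows that $\log BF_n\le o_P(qL)$. Since $E(1/BF_n)=1$, we also have $\log BF_n\ge-O_P(1)$. This proves (iii).

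If (iv) fails, take $z$, $t$ and $C>20/t$ as above. Lemma 6 gives $\Pi_X(b>zL)\to1$ along the subsequence. By (17) and (28), for every $\delta$,

$$\log BF_n\ge(1-\delta)F(z)-F(1)-o_P(qL).$$

The limit in (25) is strictly increasing in $y$. For small $\delta$, the right side is therefore at least a positive multiple of $qL$ with probability tending to one. So (iii) fails. ∎

**Proof of Theorem 2.** Assume (iii). For finite $\gamma$, Lemma 5 applies with every $c$ and $\delta$, and it gives the upper bounds in (i) and (ii). For every $z<\gamma$, the bounds (26) and (27) apply with $t$ arbitrarily large. Letting $y$ and $z$ increase to $\gamma$ gives the lower bounds, including when $\gamma=\infty$.

Conversely, assume (i) or (ii). Any subsequence has a further subsequence along which $J_n(y)\to J(y)\in[0,\infty]$ for every rational $y>0$. Put

$$\gamma_-=\inf\{y:J(y)<\infty\},\qquad\gamma_+=\inf\{y:J(y)=0\}.$$

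By (13), $1\le\gamma_-\le\gamma_+\le\infty$. It suffices to show that $\gamma_+\le\gamma\le\gamma_-$.

Suppose $\gamma_+>\gamma$. Choose a rational $z\in(\gamma,\gamma_+)$, so that $J(z)>0$. For small $c$, (26) and (27) then contradict both (ii) and (i).

Suppose $\gamma_-<\gamma$. For each $\delta$, we have $J_n(\gamma_--\delta)\to\infty$ and $\limsup J_n(\gamma_-+\delta)<\infty$. So Lemma 5 applies with $\gamma_-$ in place of $\gamma$, once $c$ is large enough. Its constant does not depend on $c$. For small $\delta$, it therefore contradicts both (i) and (ii). ∎

**Proof of Corollary 2.** We first bound $K$ from above. Let $\varepsilon=G(|\theta|>1)\le1/2$, and let $G_0$ be $G$ conditioned on $[-1,1]$. Then $K(G)\le2\varepsilon+K(G_0)$. The ratio $\rho=m_{G_0}/\phi$ satisfies $\rho\ge e^{-1/2}$ and $|\rho(x)-1|\lesssim ve^{2|x|}$. Hence

$$K(G_0)=\int(\rho-1-\log\rho)\phi\lesssim v^2 .$$

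By (6), as $\tau\to0$,

$$\varepsilon\asymp g_\tau(1)\asymp\tau^{2a},\qquad v(G_\tau)=\tau^{\min(2a,2)+o(1)}.$$

Lemma 2 supplies the lower bounds $K\gtrsim v^2$ and $K\ge g_\tau(1)^{1+o(1)}$. Thus $K(G_\tau)=\tau^{\min(2a,4)+o(1)}$, or equivalently

$$b(G_\tau)=\{\max(1,a/2)+o(1)\}\log\frac1{K(G_\tau)}.\tag{29}$$

Moreover, $K(G_\tau)$ is bounded away from zero when $\tau$ is.

Let $\gamma=\max(1,a/2)$. If $y<\gamma$, (29) shows that the set in (7) is eventually empty for each fixed $t$. So $J_n(y)\to\infty$.

If $y>\gamma$, choose $y'\in(\gamma,y)$ and put $x=e^{-y'L/(2a)}$. For $\tau\in[x,2x]$ and large $n$, we have $b\le yL$ and $nK=o(q)$. This interval has prior probability at least $e^{-O(L)}=e^{-o(qL)}$. So $J_n(y)\to0$, which also gives Assumption 2. Theorem 2 now applies.

In the second family, these estimates are uniform in $a$ on compact sets. The emptiness argument applies to all $a\ge a_0$. The prior mass argument applies on a small neighbourhood of $a_0$, which has fixed positive probability. ∎
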